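# A Short Convergence Proof for Moment Dual Dynamic Programming with a Correction to the Original Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for Moment Dual Dynamic Programming (Moment DDP), due to Hohmann, Warrington and Lygeros. The theorem says that the algorithm meets any positive tolerance in finitely many iterations, and that its lower bound converges to a value between the optimal costs of a moment relaxation and of the original problem. The proof rests on one inequality, which bounds the gap between the two cost estimates by the difference between the newest cuts and any earlier ones. The Bolzano–Weierstrass theorem then gives both conclusions, for every horizon, unless the iterates tend to infinity. This exception is absent from the original statement, but it cannot be removed. We exhibit a convex two-stage problem and a run of the algorithm in which every subproblem is strictly feasible and both conclusions fail.

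## 1. Introduction

Dual Dynamic Programming (DDP) (Pereira & Pinto, 1991) applies the decomposition of Benders (1962) to multi-stage problems, building a lower approximation of each cost-to-go from functions called cuts. Hohmann et al. (2018) extended it to polynomial costs, dynamics and constraints. Their forward simulation propagates moments of the state, and their backward recursion obtains polynomial cuts from Sum-of-Squares (SOS) programs. Their main result, Theorem 2, concerns two stages. Its proof uses three lemmas and the pointwise limit of an auxiliary family of semidefinite programs, and an induction for longer horizons is outlined afterwards.

Convergence proofs for methods of this type have a long history. In the linear case only finitely many cuts can occur (Benders, 1962; Philpott & Guan, 2008). For nonlinear problems, Kelley (1960) and Geoffrion (1972) use compactness, and assume bounded subgradients or multipliers. Multi-stage analyses typically use Lipschitz estimates to carry accuracy from one stage to the preceding one (Girardeau et al., 2015; Zhang & Sun, 2022; Forcier & Leclère, 2023). Leclère (2026) avoids this induction, and obtains rates for stochastic problems, in three steps: a telescoping identity for the gap, following Efroni et al. (2019); a lemma that spreads the improvement at a trial point over a neighbourhood; and a bounded potential. For two-stage problems, Fang et al. (2026) prove finite convergence by comparing affine cuts at the vertices of a polytope.

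In this paper we combine the telescoping sum with Geoffrion's use of compactness on the dual side. A polynomial cut is a linear function of the moments, so it suffices to find two iterations whose cuts have nearly equal coefficients. Termination then needs no value function, no comparison of trial points, no potential and no induction over stages. Our contributions are the following:

- We prove both conclusions of Theorem 2 of Hohmann et al. (2018), for any horizon, for every run whose iterates do not tend to infinity.
- For two stages, we show that strict feasibility at one accumulation point of the trial moments excludes such divergence. Strict feasibility is the condition that the original paper invokes for strong duality.
- We show that the original statement, which allows any optimal solution of each subproblem, is false without a qualification of this kind.

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the proof, Section 5 the counterexample, and Section 6 concludes.

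### 1.1. Notation and preliminaries

Let $\mathbf S$ be described by finitely many polynomial inequalities $h_j\ge0$. The truncated quadratic module $Q_k(\mathbf S)$ consists of the polynomials $\sigma_0+\sum_j\sigma_jh_j$ in which every $\sigma_j$ is SOS and every term has degree at most $2k$. Its elements are non-negative on $\mathbf S$, and appending an inequality to the description can only enlarge it.

A vector $\mathbf m$ indexed by the monomials of degree at most $2k$ defines a linear functional $L_{\mathbf m}$ on their span. We write $\mathbf m\in Q_k(\mathbf S)^*$ if $L_{\mathbf m}\ge0$ on $Q_k(\mathbf S)$. Equivalently, the moment and localizing matrices of $\mathbf m$ are positive semidefinite. A feasible point of a semidefinite program is *strictly feasible* if all its constraint matrices are positive definite. Norms are Euclidean, and the norm of a polynomial is that of its coefficient vector.

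## 2. Problem statement and background

### 2.1. Finite horizon problem

The decision problem is to minimize $\sum_{t=0}^{T-1}l_t(x_t,u_t)+H(x_T)$ over *admissible* trajectories, meaning those with

$$
(x_t,u_t)\in\mathbf C_t,\qquad x_{t+1}=f_t(x_t,u_t)\in\mathbf X_{t+1}. \tag{1}
$$

Here $\mathbf X_t$ is the state space and $\mathbf C_t\subseteq\mathbf X_t\times\mathbb R^{n_u}$. We keep the two assumptions of Hohmann et al. (2018).

**Assumption 1.** The functions $l_t$, $f_t$ and $H$ are polynomial. The sets $\mathbf C_t$ and $\mathbf X_t$ are compact and described by polynomial inequalities.

**Assumption 2.** For each $t<T$ and $x\in\mathbf X_t$, some $u$ satisfies $(x,u)\in\mathbf C_t$ and $f_t(x,u)\in\mathbf X_{t+1}$.

As in that paper, the state $x=(\xi,x_c)$ contains a clock $x_c$, which equals $t$ on $\mathbf X_t$ and which $f_t$ increases by one. In moment functionals and SOS identities, the equality $x_c=t$ is imposed by substitution.

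### 2.2. Generalized moment problem

Given a probability measure $\nu_0$ on $\mathbf X_0$, the Generalized Moment Problem is

$$
\rho^*:=\inf\ \sum_{t=0}^{T-1}\int l_t\,d\mu_t+\int H\,d\nu_T. \tag{2}
$$

The infimum is over probability measures $\mu_t$ on $\mathbf C_t$ and $\nu_{t+1}$ on $\mathbf X_{t+1}$ such that $\nu_t$ is the state marginal of $\mu_t$ and $\nu_{t+1}$ is the image of $\mu_t$ under $f_t$.

## 3. Moment DDP

Fix $k$ so that all problem data have degree at most $2k$, and let $d_t:=\lfloor 2k/\deg f_t\rfloor$. Iterations are indexed by $z$. In every iteration, $\mathbf q_{0,z}$ is the moment vector of $\nu_0$.

### 3.1. The backward recursion

For $1\le t\le T-1$, the cuts $V_{t,0},\dots,V_{t,z}$ define the epigraph set

$$
\mathbf Y_{t,z}:=\{(x,y):\ x\in\mathbf X_t,\ \ y\le\bar y,\ \ y\ge V_{t,i}(x)\ \text{ for } i=0,\dots,z\}.
$$

The constant $\bar y$ exceeds the cost of every admissible trajectory from any stage onward. A fixed redundant ball constraint may be included in the description. At the final time, $\mathbf Y_{T,z}$ stands for $\mathbf X_T$ and $y$ stands for $H(x)$. (Using the epigraph of $H$ instead does not affect the proof of Theorem 1.)

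Given trial moments $\mathbf q_{t,z}$, the cut $V_{t,z}$ is an optimal solution of

$$
\begin{aligned}
\theta_{t,z}:=\max_{\deg V\le d_t}\quad&L_{\mathbf q_{t,z}}(V)\\
\text{s.t.}\quad&l_t-V+V\circ f_t\in Q_k(\mathbf C_t),\qquad y-V\in Q_k(\mathbf Y_{t+1,z}).
\end{aligned}\tag{3}
$$

### 3.2. The forward simulation

The pair $(\mathbf m_{t,z},\mathbf q_{t+1,z})$ is an optimal solution of

$$
\begin{aligned}
\rho_{t,z}:=\min_{\mathbf m,\mathbf q}\quad&L_{\mathbf m}(l_t)+L_{\mathbf q}(y)\\
\text{s.t.}\quad&L_{\mathbf m}(V-V\circ f_t)+L_{\mathbf q}(V)=L_{\mathbf q_{t,z}}(V)\quad\text{for all }V(x)\text{ with }\deg V\le d_t,\\
&\mathbf m\in Q_k(\mathbf C_t)^*,\qquad \mathbf q\in Q_k(\mathbf Y_{t+1,z-1})^*.
\end{aligned}\tag{4}
$$

The dual of (4) is (3) with $\mathbf Y_{t+1,z-1}$ in place of $\mathbf Y_{t+1,z}$. Weak duality follows on rewriting the equality constraint as

$$
L_{\mathbf m}(l_t)+L_{\mathbf q}(y)-L_{\mathbf q_{t,z}}(V)=L_{\mathbf m}(l_t-V+V\circ f_t)+L_{\mathbf q}(y-V). \tag{5}
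$$

### 3.3. Moment DDP algorithm

The algorithm first computes $V_{T-1,0},\dots,V_{1,0}$ from (3), using prescribed moments $\mathbf q_{t,0}$. Iteration $z=1,2,\dots$ then has three steps.

1. Solve (4) for $t=0,\dots,T-1$, and set $\rho_{UB,z}:=\sum_{t=0}^{T-1}L_{\mathbf m_{t,z}}(l_t)+L_{\mathbf q_{T,z}}(H)$.
2. Solve (3) for $t=T-1,\dots,0$, and set $\theta_{LB,z}:=\theta_{0,z}$.
3. Stop if $\rho_{UB,z}-\theta_{LB,z}<\epsilon$.

A *run* is any infinite sequence of optimal solutions obtained by ignoring step 3. The original analysis takes the following for granted, and uses it in the proof of its Lemma 2.

**Assumption 3.** The subproblems met during the run have optimal solutions, and each problem (4) has the same value as its dual.

## 4. Convergence properties

Lemma 1 bounds the gap by a difference of cuts, and Lemma 2 bounds $\theta_{LB,z}$ from above. Theorem 1 follows directly from these two facts. Assumptions 1–3 hold throughout.

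Let $\mathbf v_z$ collect the coefficients of $V_{1,z},\dots,V_{T-1,z}$, with $x_c=t$ substituted in $V_{t,z}$. Let $\mathbf x_z$ collect the corresponding state moments from $\mathbf q_{1,z},\dots,\mathbf q_{T-1,z}$, so that

$$
\langle\mathbf v_i,\mathbf x_z\rangle=\sum_{t=1}^{T-1}L_{\mathbf q_{t,z}}(V_{t,i}).
$$

**Lemma 1.** *For all $0\le i<z$,*

$$
\rho_{UB,z}-\theta_{LB,z}\le\langle\mathbf v_z-\mathbf v_i,\mathbf x_z\rangle. \tag{6}
$$

*Proof.* The feasible set of (3) contains that of the dual of (4), so Assumption 3 gives $\rho_{t,z}\le\theta_{t,z}$. Put $V_{T,i}:=H$. The polynomial $y-V_{t+1,i}$ is one of those describing $\mathbf Y_{t+1,z-1}$, or is zero if $t=T-1$, so $L_{\mathbf q_{t+1,z}}(y-V_{t+1,i})\ge0$. Hence

$$
L_{\mathbf m_{t,z}}(l_t)+L_{\mathbf q_{t+1,z}}(V_{t+1,i})\le\rho_{t,z}\le\theta_{t,z}=L_{\mathbf q_{t,z}}(V_{t,z}).
$$

Summing over $t=0,\dots,T-1$ gives $\rho_{UB,z}+\langle\mathbf v_i,\mathbf x_z\rangle\le\theta_{LB,z}+\langle\mathbf v_z,\mathbf x_z\rangle$. ∎

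The next bound is Lemma 4 of Hohmann et al. (2018). We prove it by the usual subsolution argument (see Savorgnan et al., 2009), which needs no duality theorem for (2).

**Lemma 2.** *For all $z\ge1$, $\theta_{LB,z}\le\rho^*$.*

*Proof.* Let $W_0:=V_{0,z}$, $W_T:=H$, and $W_t:=\max_{i\le z}V_{t,i}$ for $0<t<T$. We claim that

$$
W_t(x)\le l_t(x,u)+W_{t+1}(x')\quad\text{whenever }(x,u)\in\mathbf C_t\text{ and }x':=f_t(x,u)\in\mathbf X_{t+1}. \tag{7}
$$

For $t=T-1$ this follows by adding the two constraints of (3), evaluated at $(x,u)$ and $x'$. Now suppose (7) holds at all stages after $t$. Summing it along an admissible trajectory from $x'$, which exists by Assumption 2, gives $W_{t+1}(x')\le\bar y$. Thus $(x',W_{t+1}(x'))\in\mathbf Y_{t+1,i}$ for all $i\le z$. Adding the two constraints of (3), evaluated at $(x,u)$ and at this point, gives (7) at stage $t$.

For any feasible point of (2), integrate (7) against $\mu_t$ and sum over $t$. The cost of that point is then at least $\int W_0\,d\nu_0=\theta_{LB,z}$. ∎

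Let $\rho_k^*$ be the value of the undecomposed moment relaxation of (2). This is the infimum of $\sum_tL_{\mathbf m_t}(l_t)+L_{\mathbf q_T}(H)$ over all $\mathbf m_t\in Q_k(\mathbf C_t)^*$ and $\mathbf q_{t+1}\in Q_k(\mathbf X_{t+1})^*$ that satisfy the equalities of (4) at every stage, starting from the moments of $\nu_0$.

**Theorem 1.** *Consider any horizon $T$ and any run of Moment DDP. Unless $\|(\mathbf v_z,\mathbf x_z)\|\to\infty$, the following hold.*

*(i) For every $\epsilon>0$, the criterion $\rho_{UB,z}-\theta_{LB,z}<\epsilon$ is met after finitely many iterations.*

*(ii) The sequence $\theta_{LB,z}$ converges to a limit $\hat\theta_{LB}$ with $\rho_k^*\le\hat\theta_{LB}\le\rho^*$.*

*Proof.* By the Bolzano–Weierstrass theorem, $(\mathbf v_z,\mathbf x_z)$ has a convergent subsequence. If $i<z$ are consecutive indices of this subsequence, the right side of (6) tends to zero. Thus $\liminf_z(\rho_{UB,z}-\theta_{LB,z})\le0$, which gives (i).

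At $t=0$, the objective of (3) is fixed and its feasible set grows with $z$. So $\theta_{LB,z}$ is non-decreasing, and by Lemma 2 it has a limit $\hat\theta_{LB}\le\rho^*$. Each forward simulation, with the moments involving $y$ discarded, is feasible for the undecomposed relaxation. Therefore $\rho_k^*\le\liminf_z\rho_{UB,z}\le\hat\theta_{LB}$. ∎

This completes the convergence proof. Three remarks relate it to the original statement.

Firstly, the original definition of $\rho_k^*$ can also be read as retaining the epigraph constraints of some fixed iteration. All later forward simulations satisfy those constraints, so the proof covers that reading too.

Secondly, with step 3 in force, the algorithm stops if and only if the iterates it generates form a bounded set. If $\|\mathbf v_z\|\le B$ and $\|\mathbf x_z\|\le R$ throughout a run, then by (6) the vectors $\mathbf v_z\in\mathbb R^N$ of iterations with gap at least $\epsilon$ are pairwise at least $\epsilon/R$ apart. Comparing volumes, there are at most $(1+2BR/\epsilon)^N$ such iterations.

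Thirdly, the moments are automatically bounded if each $\mathbf X_t$ includes a ball constraint $r^2-\|\xi\|^2\ge0$ (see Josz & Henrion, 2016). Indeed, taking $V=1$ in (4) gives $L_{\mathbf q_{t,z}}(1)=1$, and the ball constraint then gives $L_{\mathbf q_{t,z}}(\|\xi\|^{2j})\le r^{2j}$ for $j\le k$. This bounds the diagonal of the positive semidefinite state moment matrix, and hence all its entries. In that case only the cuts can diverge.

For two stages, the standard bound on multipliers at a Slater point (used for DDP by Guigues, 2020) rules out divergence of the cuts.

**Proposition 1.** *Let $T=2$. Suppose $\{\mathbf x_z\}$ has an accumulation point $\bar{\mathbf x}$ such that problem (4) for $t=1$, with input moments $\bar{\mathbf x}$, is strictly feasible. Then (i) and (ii) hold.*

*Proof.* Let $(\mathbf m,\mathbf q)$ be strictly feasible. If $s\in Q_k(\mathbf C_1)$ has Gram matrices $P_j\succeq0$, then $L_{\mathbf m}(s)=\sum_j\operatorname{tr}(P_jM_j)$, where $M_j\succ0$ are the moment and localizing matrices of $\mathbf m$. So $\|s\|$ is at most a constant times $L_{\mathbf m}(s)$. The same holds for $\mathbf q$ on $Q_k(\mathbf X_2)$.

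Apply this to the slacks $s:=l_1-V_{1,z}+V_{1,z}\circ f_1$ and $s':=H-V_{1,z}$. They determine the cut through $V_{1,z}=l_1+H\circ f_1-s-s'\circ f_1$. By (5), $L_{\mathbf m}(s)+L_{\mathbf q}(s')$ equals a constant minus $\langle\mathbf v_z,\bar{\mathbf x}\rangle$. Hence there are constants $\delta>0$ and $c$, independent of $z$, with

$$
\delta\|\mathbf v_z\|\le c-\langle\mathbf v_z,\bar{\mathbf x}\rangle\le c-\langle\mathbf v_0,\mathbf x_z\rangle+\|\mathbf v_z\|\,\|\mathbf x_z-\bar{\mathbf x}\|.
$$

The second inequality uses $\langle\mathbf v_z,\mathbf x_z\rangle\ge\langle\mathbf v_0,\mathbf x_z\rangle$, which holds because $V_{1,0}$ is feasible for the program that $V_{1,z}$ solves. Thus $\mathbf v_z$ is bounded along any subsequence with $\mathbf x_z\to\bar{\mathbf x}$, and Theorem 1 applies. ∎

In particular, the original theorem holds for every run if the second stage is strictly feasible on a compact set containing all outputs of the first.

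## 5. A counterexample to the unqualified statement

Strict feasibility at the trial moments themselves is not enough.

**Proposition 2.** *There is a convex problem with $T=2$ and $k=1$, and a run of Moment DDP on it, such that Assumptions 1–3 hold, every subproblem solved is strictly feasible, and for all $z\ge1$*

$$
\theta_{LB,z}=-1,\qquad\rho_{UB,z}\ge-\tfrac1{32},\qquad\rho_k^*\ge-\tfrac35.
$$

*In particular, both (i) and (ii) fail.*

*Proof.* Let $\xi\in\mathbb R^2$ and $u=(a,b)\in\mathbb R^2$. Every state space is the disc $1-\|\xi\|^2\ge0$, and the stages are as follows.

| Stage | Next value of $\xi$ | Cost | Further constraints |
|---|---|---|---|
| $t=0$ | $u$ | $0$ | $1-\lVert u\rVert^2\ge0,\quad a-4/5\ge0$ |
| $t=1$ | $\xi$ | $a$ | $1-\lVert\xi\rVert^2-\lVert u\rVert^2\ge0$ |

Take $H=0$ and $\bar y=2$, and include the constraint $5-\|\xi\|^2-y^2\ge0$ in $\mathbf Y_{1,z}$. It is redundant because the initial cut will be $y\ge-1$. Both $\nu_0$ and $\mathbf q_{1,0}$ come from the uniform distribution on the disc. Assumptions 1 and 2 hold, $d_0=d_1=2$, and all localizing matrices are scalars.

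*Second stage.* For $\|p\|<1$, put $s:=\sqrt{1-\|p\|^2}$ and $A_p(\xi):=(\langle p,\xi\rangle-1)/s$. The identity

$$
2s\,\big(a-A_p(\xi)\big)=\|\xi-p\|^2+(a+s)^2+b^2+\big(1-\|\xi\|^2-\|u\|^2\big)
$$

shows that $(2-x_c)A_p(\xi)$ is feasible for (3) at $t=1$.

Suppose the input moments are those of a distribution $\pi$ on the disc with mean $p$. Then this polynomial has objective value $A_p(p)=-s$. In (4), take $\mathbf m$ from the point mass at $\xi=p$, $u=(-s,0)$, and take $\mathbf q$ from $\pi$. This pair is feasible, because $V-V\circ f_1$ is affine in $\xi$ for every quadratic $V$. Its cost is also $-s$, so both solutions are optimal by (5).

*Trial points.* Let $p_0:=0$, so that $A_{p_0}=-1$. For $z\ge1$ let

$$
s_z:=1-\cos2^{-z-1},\qquad p_z:=\sqrt{1-s_z^2}\,\big(\cos2^{-z},\,\sin2^{-z}\big).
$$

Then $0<s_z\le1/32$, and the first coordinate of $p_z$ is at least $\frac{1023}{1024}\cdot\frac78>\frac45$. So $p_z$ is interior to the control set of stage 0. Let $\pi_z$ be uniform on a small closed disc centred at $p_z$ and contained in that interior.

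For $1\le i<z$, the angle between $p_i$ and $p_z$ lies in $[2^{-i-1},1/2]$, so $\langle p_i,p_z\rangle\le1-s_i$. Hence

$$
A_{p_i}(p_z)\le-1\qquad\text{for all }0\le i<z. \tag{8}
$$

*The run.* We show by induction that the algorithm may choose $V_{1,z}=(2-x_c)A_{p_z}$. For $z=0$ this holds because the uniform distribution has mean $p_0$.

At stage 0 of iteration $z\ge1$, take the moments of $(\xi,u)\sim\nu_0\otimes\pi_z$ and of $(\xi,y)\sim\pi_z\otimes\delta_{-1}$. By (8) they are feasible for (4), with cost $-1$. The constant $V=-1$ is dual feasible with the same value, because $y+1\ge0$ is the initial cut. So this choice is optimal and there is no duality gap.

The second stage now receives $\pi_z$. It may therefore return the claimed cut, and $\rho_{UB,z}=-s_z\ge-1/32$. Problem (3) at $t=0$ is the dual of the stage 0 problem of iteration $z+1$, so $\theta_{LB,z}=-1$.

*The relaxation.* Consider any feasible point of the undecomposed relaxation. The stage 0 equalities for $V=1$ and $V=x_c(\xi_1-4/5)$ give

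$$
L_{\mathbf q_1}(1)=1,\qquad L_{\mathbf q_1}(\xi_1-4/5)=L_{\mathbf m_0}(a-4/5)\ge0.
$$

By (5) at stage 1 with $p=(4/5,0)$, its cost is at least $L_{\mathbf q_1}(A_p)\ge-3/5$.

*Strict feasibility.* For (4) at $t=0$, replace $\delta_{-1}$ by the uniform distribution on $[0,1]$. For (4) at $t=1$, replace the point mass by the product of $\pi_z$ and the uniform distribution of $u$ on a sufficiently small disc about $0$. All measures then have densities and satisfy their constraints strictly almost everywhere, so their moments are strictly feasible.

For (3), at either stage, take $V=c(x_c-3)$ and give every constraint the multiplier $1$. The remaining terms $\sigma_0$ have positive definite quadratic parts, and only their constant terms depend on $c$. These constants tend to $+\infty$ with $c$, so the Gram matrices are positive definite for large $c$. ∎

In this run the moments are bounded and $\|\mathbf v_z\|\ge1/s_z\to\infty$, in agreement with Theorem 1. The example also locates the gap in the original proof. That proof shows that the relaxed epigraph value converges at each fixed moment vector, and then uses the limit along the moving trial moments. Here the value at each $\pi_z$ rises to $-s_z$ once its cut is added, while the value at the current trial point is always $-1$.

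## 6. Conclusion and Future Work

Convergence of Moment DDP reduces to inequality (6): an iteration can fail the stopping test only if its cuts differ appreciably from those of every earlier iteration. This gives both conclusions of the original theorem for all horizons whenever the iterates do not tend to infinity, and Proposition 2 shows that this exception is needed.

The counterexample relies on an unfavourable choice among the optimal solutions of the first-stage problem, which the algorithm leaves unspecified. We have not determined whether some rule for breaking such ties ensures convergence on every instance.
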